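# Change-point Tests for the Mean of Multivariate Time Series: A Short Proof by Block Doubling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CUSUM test of Samanta (2024) rests on a functional central limit theorem for vector-valued functions of $m$-dependent innovations. We deduce this theorem directly from Donsker's theorem for independent vectors. The series is restarted every $b$ steps, which makes its blocks independent. Doubling $b$ moves the normalized partial-sum path by $O(b^{-1/2})$, and these errors form a geometric series. The same estimate shows that the smoothed periodogram is consistent, for nonlinear series and with only two moments.

## 1. Introduction

A change-point is a time at which the law of an observed series is altered. Tests for such a time have been built from cumulative sums since Page (1955). For $d$-dimensional observations $X_1,\dots,X_N$, the hypotheses are

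$$H_0:\ \mathbb E X_1=\dots=\mathbb E X_N\qquad\text{and}\qquad H_a:\ \text{the mean changes at some }T^*<N.$$

We consider series $X_t=g(\xi(t),\xi(t-1),\dots)$ whose innovations $\xi(t)$ are *$m$-dependent*. This means that two families of innovations are independent whenever their index sets are more than $m$ apart.

The main theorem of Samanta (2024, Theorem 3.1) says that the normalized partial sums of such a series converge to a Brownian motion. Its covariance is $\Sigma=2\pi f(0)$, where

$$f(\lambda)=\frac1{2\pi}\sum_{h\in\mathbb Z}\Gamma(h)e^{-ih\lambda},\qquad \Gamma(h)=\operatorname{Cov}(X_h,X_0),$$

is the spectral density. Theorem 3.3 of the same paper supplies an estimator of $f$. Together they justify a test with the critical values of Kiefer (1959). We prove both results. The location of the change under $H_a$ (Theorem 3.2 there) is a separate matter, which we do not revisit.

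The earlier proofs of the limit theorem that we know pass through another limit theorem for dependent variables. Samanta applies the scalar case, Theorem 21.1 of Billingsley (1968), to each projection, and then treats joint laws and tightness. For independent innovations, Aue et al. (2009, Appendix A) use approximation by stationary sequences with a finite range of dependence, as do Berkes, Horváth and Rice (2013) and Jirak (2013) for random functions. The shortest route we know is the decomposition of Gordin (1969) into martingale differences and a coboundary; see Merlevède, Peligrad and Utev (2006). That route leaves the work to the martingale invariance principle and the ergodic theorem.

The proof given here uses only facts about sums of independent vectors, namely Donsker's theorem and Doob's inequality. It makes a single approximation, controlled by the explicit bound (3.3). It needs no conditional expectations, mixing inequalities or ergodic theory, and no separate arguments for finite-dimensional laws and tightness.

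The closest method is that of Mathieu and Sisto (2020, Section 4.2). They prove a central limit theorem for almost additive functionals of random walks on groups by a dyadic decomposition, bounding the variance of the error at a single time. Our observation is that, for time series, the *absolute values* of the corrections have a bounded sum over each block. The dyadic scheme then controls the whole path, and all Fourier transforms, at no extra cost. Cutting off the innovations at the left end of an interval is a familiar device, which Samanta uses to separate two increments. Gaps between blocks go back to Bernstein (1927), and Peligrad and Utev (2005) obtain a maximal inequality by a dyadic induction with martingales.

Section 2 lists the classical results we use. Section 3 contains the proofs, and Section 4 applies them to the test. An appendix deals with a point in the wording of Samanta's hypotheses.

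## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\|Y\|=(\mathbb E|Y|^2)^{1/2}$, and $[x]$ for the integer part of $x$. The space $D[0,1]$ of $\mathbb R^d$-valued paths carries the Skorohod metric, which is at most the uniform distance. Weak convergence is denoted by $\Rightarrow$, and $W_C$ is a Brownian motion with covariance matrix $C$, possibly singular. For random vectors, the Cauchy–Schwarz inequality gives

$$\mathbb E|YY^*-ZZ^*|\le\|Y-Z\|\,(\|Y\|+\|Z\|).\tag{2.1}$$

**Lemma 2.1** (Doob, 1953). *If $U_1,\dots,U_q$ are independent, centered, square-integrable vectors in $\mathbb C^d$, then*

$$\Big\|\max_{j\le q}|U_1+\dots+U_j|\Big\|\le2\Big(\sum_{j\le q}\|U_j\|^2\Big)^{1/2}.$$

**Lemma 2.2** (Billingsley, 1968, Theorem 4.2). *In a separable metric space with metric $\rho$, suppose that $Z_{N,b}\Rightarrow Z_b$ as $N\to\infty$ for each $b$, and that $Z_b\Rightarrow Z$ as $b\to\infty$. If $\lim_b\limsup_N\mathbb P(\rho(Y_N,Z_{N,b})>\varepsilon)=0$ for all $\varepsilon>0$, then $Y_N\Rightarrow Z$.*

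**Proposition 2.1** (Donsker's theorem; see Whitt, 2002, Section 4.3). *If $U_1,U_2,\dots$ are i.i.d. centered vectors in $\mathbb R^d$ with covariance matrix $C$, then $q^{-1/2}\sum_{j\le[qu]}U_j\Rightarrow W_C(u)$ in $D[0,1]$ as $q\to\infty$.*

## 3. Theoretical results

Put $S_n=X_1+\dots+X_n$.

**Theorem 3.1.** *Let $\{\xi(t)\}_{t\in\mathbb Z}$ be strictly stationary and $m$-dependent. Let*

$$X_t=g(\xi(t),\xi(t-1),\dots),\qquad X_{t,l}=g_l(\xi(t),\dots,\xi(t-l))\quad(l\ge1),$$

*where $g$ and $g_l$ are measurable with values in $\mathbb R^d$. Suppose that $\mathbb EX_0=0$, $\|X_0\|<\infty$ and $\sum_{l\ge1}\|X_0-X_{0,l}\|<\infty$. Then $\Sigma=\sum_{j\in\mathbb Z}\operatorname{Cov}(X_0,X_j)$ converges absolutely, and*

$$N^{-1/2}S_{[Nu]}\Rightarrow W_\Sigma(u)\quad\text{in }D[0,1].$$

**Remark 3.1.** Samanta also assumes that $\Sigma$ is positive definite and that $\xi(t)$ is centered and square-integrable. We need none of this. Two of our hypotheses are used in his proof but omitted from his displayed statement. One is $\mathbb EX_0=0$, without which a nonzero constant $g$ is a counterexample. The other is the stationarity of $\xi$, which belongs to the assumptions of Billingsley's theorem that he adopts at the start of his Section 3. The appendix shows that the conclusion also holds if only $X$ is assumed stationary.

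*Proof.* Centering $X_{t,l}$ does not increase $\|X_t-X_{t,l}\|$, so we assume $\mathbb EX_{t,l}=0$. Set $X_{t,l}=0$ for $l\le0$, and put

$$\delta_l=\|X_0-X_{0,l}\|,\qquad A=\sum_{l\ge-m}\delta_l<\infty.$$

For $j\ge1$, the vector $X_{j,j-m-1}$ is independent of $X_0$. Hence $|\operatorname{Cov}(X_0,X_j)|\le\|X_0\|\,\delta_{j-m-1}$. So $\Sigma$ converges absolutely, and

$$b^{-1}\operatorname{Cov}(S_b)=\sum_{|j|<b}\Big(1-\frac{|j|}b\Big)\operatorname{Cov}(X_0,X_j)\longrightarrow\Sigma\qquad(b\to\infty).\tag{3.1}$$

*Step 1: restarting.* For an integer $b\ge1$, call the sets $\{jb+1,\dots,jb+b\}$, $j\ge0$, the *$b$-blocks*. Define

$$X^{(b)}_t=X_{t,\,k-m-1}\qquad\text{for }t=jb+k,\quad1\le k\le b,$$

and let $S^{(b)}_n=X_1^{(b)}+\dots+X_n^{(b)}$. On each $b$-block, $X^{(b)}$ uses only innovations from that block, and never the first $m$ of them. The blocks of $X^{(b)}$ are therefore i.i.d. Moreover,

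$$\sum_{t=1}^b\|X_t-X_t^{(b)}\|=\sum_{k=1}^b\delta_{k-m-1}\le A.\tag{3.2}$$

*Step 2: doubling.* We claim that, for $1\le b\le N$,

$$\Big\|\max_{n\le N}|S_n-S_n^{(b)}|\Big\|\le12A\sqrt{N/b}.\tag{3.3}$$

Let $Y_t=X_t^{(2b)}-X_t^{(b)}$. Let $U_j$ and $V_j$ be the sums of $Y_t$ and of $|Y_t|$ over the $j$th $2b$-block. The $U_j$ are centered, and they are independent for the reason given in Step 1.

On the first half of a $2b$-block, $Y_t=0$. At the $k$th place of the second half, $\|Y_t\|\le\delta_{k-m-1}+\delta_{b+k-m-1}$. Summing over $k\le b$ gives $\|U_j\|\le\|V_j\|\le A$.

The set $\{1,\dots,N\}$ is covered by $q=\lceil N/(2b)\rceil\le N/b$ of these blocks. A partial sum of $Y$ consists of complete blocks and at most one incomplete block, so

$$\max_{n\le N}|S_n^{(2b)}-S_n^{(b)}|\le\max_{j\le q}|U_1+\dots+U_j|+\Big(\sum_{j\le q}V_j^2\Big)^{1/2}.$$

By Lemma 2.1, the right side has $L^2$ norm at most $3A\sqrt{N/b}$.

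Now double $b$ repeatedly, until it first reaches a value $B\ge N$. By (3.2), $\|\max_{n\le N}|S_n-S_n^{(B)}|\|\le A$. The left side of (3.3) is thus at most

$$A+3A\sqrt{N/b}\,\sum_{r\ge0}2^{-r/2}\le12A\sqrt{N/b}.$$

*Step 3: passing to the limit.* Fix $b$, and put $p=\lceil N/b\rceil$ and $\Sigma_b=b^{-1}\operatorname{Cov}(S_b^{(b)})$. Proposition 2.1, applied to the block sums of $X^{(b)}$, gives $N^{-1/2}S^{(b)}_{b[pu]}\Rightarrow W_{\Sigma_b}(u)$. The indices $b[pu]$ and $[Nu]$ differ by at most $b$, and square-integrability gives

$$\mathbb P\Big(\max_{t\le N+b}|X_t^{(b)}|>\varepsilon\sqrt N\Big)\le(N+b)\max_{k\le b}\mathbb P\big(|X_k^{(b)}|>\varepsilon\sqrt N\big)\longrightarrow0.$$

Hence $N^{-1/2}S^{(b)}_{[Nu]}\Rightarrow W_{\Sigma_b}(u)$.

Since $\|S_b-S_b^{(b)}\|\le A$, relations (2.1) and (3.1) give $\Sigma_b\to\Sigma$. Writing $W_C=C^{1/2}W$ with $W$ standard, we see that $W_{\Sigma_b}\Rightarrow W_\Sigma$. Lemma 2.2 applies by (3.3) and Chebyshev's inequality, and completes the proof. $\square$

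**Remark 3.2.** Step 2 uses only independence, centering and bounds on the norms of single terms. All three survive when the terms at time $t$ are multiplied by a complex constant $a_t$ with $|a_t|\le1$. So the same lines prove

$$\Big\|\sum_{t\le N}a_t\big(X_t-X_t^{(b)}\big)\Big\|\le12A\sqrt{N/b},\qquad1\le b\le N.\tag{3.4}$$

Consider now the CUSUM process $\tilde S_N(u)=N^{-1/2}(S_{[Nu]}-uS_N)$. Suppose that $\Sigma$ is positive definite and that $\hat\Sigma_N\to\Sigma$ in probability. Theorem 3.1 and the continuous mapping theorem yield

$$\sup_{u\in[0,1]}\tilde S_N(u)^T\hat\Sigma_N^{-1}\tilde S_N(u)\Rightarrow\sup_{u\in[0,1]}\sum_{j=1}^dW_j^0(u)^2,\tag{3.5}$$

where the $W_j^0$ are independent standard Brownian bridges.

An example is the linear process $X_t=\sum_{k\ge0}C_k\xi(t-k)$, with centered square-integrable innovations and $\sum_kk|C_k|<\infty$. Stopping the series at $k=l$ gives $\delta_l\le\|\xi(0)\|\sum_{k>l}|C_k|$, which is summable in $l$.

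It remains to construct $\hat\Sigma_N$. Define the discrete Fourier transform and the periodogram by

$$J_N(\lambda)=N^{-1/2}\sum_{t=1}^NX_te^{-it\lambda},\qquad I_N(\lambda)=J_N(\lambda)J_N(\lambda)^*.$$

The sign of the exponent matches the definition of $f$. The opposite sign, used by Samanta, transposes $I_N$. For $\omega\in[-\pi,\pi]$, let $\lambda_0$ be a multiple of $2\pi/N$ nearest to $\omega$, put $\lambda_k=\lambda_0+2\pi k/N$, and set

$$\hat f(\omega)=\frac1{2\pi}\sum_{|k|\le h_N}K_N(k)\,I_N(\lambda_k).$$

We assume that

$$h_N/N\to0,\qquad K_N(k)\ge0,\qquad\sum_{|k|\le h_N}K_N(k)=1,\qquad\sum_{|k|\le h_N}K_N(k)^2\to0.\tag{3.6}$$

**Remark 3.3.** These conditions are weaker than Samanta's, which include $h_N/\sqrt N\to0$. His proof follows Brockwell and Davis (1991) and uses linearity and fourth moments. We instead approximate the series inside the quadratic form, as Liu and Wu (2010) do for lag-window estimators. For asymptotic normality of the smoothed periodogram under fourth moments, see Characiejus, Kokoszka and Meng (2024).

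**Theorem 3.2.** *Under (3.6) and the hypotheses of Theorem 3.1,*

$$\sup_{|\omega|\le\pi}\mathbb E|\hat f(\omega)-f(\omega)|\longrightarrow0.$$

*In particular, $\hat\Sigma_N=2\pi\operatorname{Re}\hat f(0)$ is a consistent estimator of $\Sigma$.*

*Proof.* All limits below are uniform in $\omega$. Since $\Gamma$ is absolutely summable, $f$ is uniformly continuous and

$$\mathbb EI_N(\lambda)=\sum_{|h|<N}\Big(1-\frac{|h|}N\Big)\Gamma(h)e^{-ih\lambda}\longrightarrow2\pi f(\lambda)$$

uniformly in $\lambda$. Thus $\mathbb E\hat f(\omega)\to f(\omega)$.

Let a superscript $(b)$ mark quantities computed from $X^{(b)}$. By (3.4), $\|J_N(\lambda)-J_N^{(b)}(\lambda)\|\le12A/\sqrt b$ for $b\le N$. Since $X^{(1)}=0$, this gives $\|J_N(\lambda)\|\le12A$, and then $\|J_N^{(b)}(\lambda)\|\le24A$. By (2.1),

$$2\pi\,\mathbb E|\hat f(\omega)-\hat f^{(b)}(\omega)|\le432A^2/\sqrt b.$$

It is therefore enough to show that $\hat f^{(b)}(\omega)-\mathbb E\hat f^{(b)}(\omega)\to0$ in $L^1$ for each fixed $b$. Write

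$$2\pi\hat f^{(b)}(\omega)=\frac1N\sum_{s,t=1}^N\kappa(s-t)\,X_s^{(b)}\big(X_t^{(b)}\big)^T,\qquad\kappa(h)=\sum_kK_N(k)e^{-ih\lambda_k}.$$

Here $|\kappa|\le1$. Once $2h_N<N$, Parseval's identity gives $\sum_{s=1}^N|\kappa(s-t)|^2=N\sum_kK_N(k)^2$ for every $t$.

First take the terms with $s$ and $t$ in the same $b$-block. Fix one of the $b^2$ choices of their positions in the block. As the block varies, the coefficient $\kappa(s-t)$ stays the same, and the matrices $X_s^{(b)}(X_t^{(b)})^T$ are i.i.d. and integrable. By the law of large numbers, their contribution minus its mean tends to $0$ in $L^1$.

Group the remaining terms by the unordered pair of blocks containing $s$ and $t$. Each group is centered and has at most $2b^2$ terms. Distinct groups are orthogonal, because in their product some block occurs exactly once and supplies an independent centered factor. Also $\|X_t^{(b)}\|\le\|X_0\|+A\le2A$, so independence gives $\|X_s^{(b)}(X_t^{(b)})^T\|\le4A^2$. By the Cauchy–Schwarz inequality within each group, the total contribution of these terms has second moment at most

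$$\frac{2b^2\cdot16A^4}{N^2}\sum_{s,t=1}^N|\kappa(s-t)|^2=32\,b^2A^4\sum_kK_N(k)^2\longrightarrow0.\qquad\square$$

## 4. Application

Under $H_0$ one observes $\mu+X_t$, with $X$ as in Theorem 3.1 and $\mu$ unknown. Subtract the sample mean from the data before computing $\tilde S_N$ and $\hat\Sigma_N$.

The resulting CUSUM process differs from that of $X$ by at most $N^{-3/2}|S_N|$, which tends to $0$ in probability. Adding a constant to the data does not alter $J_N(2\pi k/N)$ for $0<|k|<N$. Hence, for large $N$, the resulting covariance estimator is that of Theorem 3.2 with the term $k=0$ deleted. This term has expected norm at most $144A^2K_N(0)$, which tends to $0$ by (3.6).

So (3.5) holds for the statistic computed from the data, whenever $\Sigma$ is positive definite. Comparing it with the quantiles of Kiefer (1959) gives a test of the prescribed asymptotic level. This covers the equal weights and the bandwidth $h_N=[N^{1/4}]$ used in Samanta's simulations.

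## 5. Conclusion

Both limit theorems behind the test come from the doubling estimate of Step 2. Restarting the series costs at most $A$ per block, whatever the length of the block, and at each scale these costs are independent and centered. The invariance principle then reduces to Donsker's theorem. The consistency of the spectral estimator reduces to the law of large numbers and Parseval's identity. Positive definiteness of $\Sigma$ is needed only to invert $\hat\Sigma_N$ in (3.5).

## Appendix. Innovations that are not stationary

Read apart from its context, Samanta's statement requires stationarity of $X$ but not of $\xi$. The doubling proof does not cover that reading, since the blocks need not be identically distributed and the approximation is assumed only at time $0$. For completeness we settle it here by classical means: the decomposition of Gordin (1969), characteristic functions, and a tightness argument in the manner of Brown (1971). We claim no novelty for this argument, and nothing above depends on it.

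**Proposition A.1.** *Theorem 3.1 remains true if strict stationarity is assumed for $\{X_t\}$ instead of $\{\xi(t)\}$.*

*Proof.* Center $X_{0,l}$, define $\delta_l$ and $A$ as before, and let $\mathcal F_t=\sigma(X_s:s\le t)$. For $k\ge1$, the vector $X_{0,k-m-1}$ is independent of $\mathcal F_{-k}$, so $\|\mathbb E[X_0\mid\mathcal F_{-k}]\|\le\delta_{k-m-1}$. This gives the absolute convergence of $\Sigma$, and hence (3.1).

It also shows that the stationary sequence $R_t=\sum_{k\ge1}\mathbb E[X_{t+k}\mid\mathcal F_t]$ satisfies $\|R_t\|\le A$. The vectors $D_t=X_t+R_t-R_{t-1}$ are stationary martingale differences, with partial sums $M_n=S_n+R_n-R_0$. By (2.1) and (3.1), $\mathbb ED_0D_0^T=\Sigma$. As in Step 3, $N^{-1/2}\max_{0\le n\le N}|R_n|\to0$ in probability, so it suffices to treat $M$.

The matrix $D_0D_0^T$ is an $L^1$ limit of functions of finitely many innovations. Each such function is independent of $\mathcal F_{-k}$ for large $k$. Therefore

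$$\gamma_k:=\mathbb E\big|\mathbb E[D_0D_0^T\mid\mathcal F_{-k}]-\Sigma\big|\longrightarrow0.$$

Fix $u_1,\dots,u_r\in[0,1]$ and $v_1,\dots,v_r\in\mathbb R^d$. For $1\le n\le N$ put

$$\theta_n=N^{-1/2}\sum_{a:\,n\le Nu_a}v_a,\qquad Z_n=\exp\sum_{j=1}^n\Big(i\theta_j^TD_j+\tfrac12\theta_j^T\Sigma\theta_j\Big),$$

and let $Z_n=1$ for $n\le0$. Below, $c$ denotes constants independent of $n$, $N$ and $k$. We have $|\theta_n|\le cN^{-1/2}$ and $|Z_n|\le c$. The bound $|e^{ix}-1-ix+x^2/2|\le\min(x^2,|x|^3)$ and the martingale property give, uniformly in $n$,

$$\mathbb EZ_n-\mathbb EZ_{n-1}=-\tfrac12\,\theta_n^T\,\mathbb E\big[Z_{n-1}(D_nD_n^T-\Sigma)\big]\,\theta_n+o(1/N).$$

For fixed $k$,

$$|Z_{n-1}-Z_{n-k}|\le c\min\Big(1,\ N^{-1/2}\sum_{n-k<j<n}(1+|D_j|)\Big).$$

By stationarity and dominated convergence, replacing $Z_{n-1}$ by $Z_{n-k}$ changes $\mathbb E[Z_{n-1}(D_nD_n^T-\Sigma)]$ by $o(1)$, uniformly in $n$. After the replacement this expectation has norm at most $c\gamma_k$. Summing over $n$ gives $\limsup_N|\mathbb EZ_N-1|\le c\gamma_k$ for every $k$, so $\mathbb EZ_N\to1$. Since $\sum_n\theta_n^T\Sigma\theta_n$ tends to the variance of $\sum_av_a^TW_\Sigma(u_a)$, the finite-dimensional laws of $N^{-1/2}M_{[Nu]}$ converge to those of $W_\Sigma$.

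Finally, fix $\varepsilon>0$ and $\eta\in(0,1)$. The maximal inequality for the submartingale $(N^{-1/2}|M_n|-\varepsilon)^+$ gives

$$\varepsilon\,\mathbb P\Big(\max_{n\le N\eta}|M_n|\ge2\varepsilon\sqrt N\Big)\le\mathbb E\big(N^{-1/2}|M_{[N\eta]}|-\varepsilon\big)^+\longrightarrow\mathbb E\big(|W_\Sigma(\eta)|-\varepsilon\big)^+.$$

The expectations converge because the variables converge in law and are bounded in $L^2$. The limit is $o(\eta)$ as $\eta\to0$. Covering $[0,N]$ by $O(1/\eta)$ intervals of length $[N\eta]$ and using stationarity, we obtain

$$\lim_{\eta\to0}\limsup_N\mathbb P\Big(\sup_{|u-u'|\le\eta/2}|M_{[Nu]}-M_{[Nu']}|\ge6\varepsilon\sqrt N\Big)=0.$$

This condition for every $\varepsilon>0$, together with convergence of the finite-dimensional laws, implies weak convergence in $D[0,1]$ (Billingsley, 1968, Theorems 15.1 and 15.5). $\square$

## References

Aue, A., Hörmann, S., Horváth, L. and Reimherr, M. (2009). Break detection in the covariance structure of multivariate time series models. *Annals of Statistics* **37**, 4046–4087.

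Berkes, I., Horváth, L. and Rice, G. (2013). Weak invariance principles for sums of dependent random functions. *Stochastic Processes and their Applications* **123**, 385–403.

Bernstein, S. (1927). Sur l'extension du théorème limite du calcul des probabilités aux sommes de quantités dépendantes. *Mathematische Annalen* **97**, 1–59.

Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley, New York.

Brockwell, P. J. and Davis, R. A. (1991). *Time Series: Theory and Methods*, 2nd ed. Springer, New York.

Brown, B. M. (1971). Martingale central limit theorems. *Annals of Mathematical Statistics* **42**, 59–66.

Characiejus, V., Kokoszka, P. and Meng, X. (2024). Estimation of the long-run variance of nonlinear time series with an application to change point analysis. arXiv:2404.02643.

Doob, J. L. (1953). *Stochastic Processes*. Wiley, New York.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Mathematics Doklady* **10**, 1174–1176.

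Jirak, M. (2013). On weak invariance principles for sums of dependent random functionals. *Statistics & Probability Letters* **83**, 2291–2296.

Kiefer, J. (1959). K-sample analogues of the Kolmogorov–Smirnov and Cramér–v. Mises tests. *Annals of Mathematical Statistics* **30**, 420–447.

Liu, W. and Wu, W. B. (2010). Asymptotics of spectral density estimates. *Econometric Theory* **26**, 1218–1245.

Mathieu, P. and Sisto, A. (2020). Deviation inequalities for random walks. *Duke Mathematical Journal* **169**, 961–1036. Section numbers refer to arXiv:1411.7865.

Merlevède, F., Peligrad, M. and Utev, S. (2006). Recent advances in invariance principles for stationary sequences. *Probability Surveys* **3**, 1–36.

Page, E. S. (1955). A test for a change in a parameter occurring at an unknown point. *Biometrika* **42**, 523–527.

Peligrad, M. and Utev, S. (2005). A new maximal inequality and invariance principle for stationary sequences. *Annals of Probability* **33**, 798–815.

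Samanta, R. J. (2024). Detecting change-points in mean of multivariate time series. arXiv:2409.19312.

Whitt, W. (2002). *Stochastic-Process Limits*. Springer, New York.
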